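\documentclass[a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}

\title{The Exact Worst Case of Policy Improvement in Risk-Sensitive Control of Drift and Jump Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case speed of Howard's policy improvement algorithm for jump-diffusion control problems in which the control acts on the drift and the jump intensity. The risk sensitivity $\theta$ is any real number, and loss of optimality is measured in the supremum norm. If the Hamiltonian satisfies a convexity condition with index $\eta<\theta$, one step reduces a finite loss $\Delta$ to at most an explicit function of $\Delta$, $\theta$ and $\eta$. No horizon, discount rate, dimension, ellipticity or smoothness constant enters. A model with a single jump attains this bound at every step. The worst-case number of steps is of order $\ln\Delta$, $\Delta/\ln\Delta$ or $\Delta$ according as $\eta$ is positive, zero or negative, and convergence is ultimately quadratic.

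For $\theta>0$ we prove a converse for each Hamiltonian with constant coefficients and attained minima, allowing exit-time horizons. The number of steps is uniformly sublinear in $\Delta$ if and only if the Hamiltonian is convex, and the index then gives the best contraction factor. The upper bound applies to risk-sensitive asset management with convex constraints and simultaneous jumps in prices and factors. It also applies to entropy-regularized drift control with bounded coefficients at every positive discount rate.
\end{abstract}

\section{Introduction}
A risk-sensitive controller judges a random cost $C(h)$ by its certainty equivalent
\begin{equation}\label{crit}
\frac1\theta\ln\E^h\big[e^{\theta C(h)}\big].
\end{equation}
Positive values of $\theta$ express aversion to risk, and $\theta=0$ is read as the expected cost. When $-C(h)$ is the logarithm of terminal wealth, minimizing \eqref{crit} is the problem of risk-sensitive asset management.

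Davis and Lleo \cite{DL} study that problem in a factor model with jumps. The change of measure of Kuroda and Nagai \cite{KN} first turns the portfolio into a control of drift and jump intensity. A smooth solution of the Bellman equation is then built by Howard's method \cite{Ho}: evaluate a policy by solving a linear equation, replace it by the minimizer of the Hamiltonian, and repeat. In \cite{DL} this iteration is run on an auxiliary PDE whose non-local term is frozen at the unknown value function. It serves to prove existence and comes with no rate. That article also excludes simultaneous jumps of prices and factors, and closes by asking which jump-diffusion problems its methods can reach.

We take up this question for policy improvement applied to the full problem. When does it converge at a speed which is independent of the horizon and of the state dynamics, and what is that speed?

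Puterman and Brumelle \cite{PB} identified the algorithm with Newton's method. This leads to local quadratic convergence with model-dependent constants; see also Santos and Rust \cite{SR}. For finite decision processes, the number of steps is polynomial at a fixed discount factor \cite{Ye} and can be exponential without discounting \cite{Fe}. In continuous time, convergence has been proved in \cite{JM,HWZ,Mi}, for ergodic risk-sensitive control in \cite{ABP}, and with superlinear speed in \cite{IRZ}. An adjoint-based variant for constrained portfolios is studied in \cite{HKJ}.

The closest results are global rates for diffusions with controlled drift. Kerimkulov, \v{S}i\v{s}ka and Szpruch \cite{KSS} obtain a geometric rate, with constants depending on the horizon and on bounds for the coefficients. For entropy-regularized problems, Ma, Wang and Zhang \cite{MWZ} obtain a doubly exponential rate, with constants depending on the horizon, the dimension and the regularity of the data. On an infinite horizon their rate, like that of Tran, Wang and Zhang \cite{TWZ}, requires a large discount rate. These works also estimate derivatives of the value function, which we do not.

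Our answer involves a single number. Write $e_r(y)=(e^{ry}-1)/r$, with $e_0(y)=y$. The Bellman operator is always concave as a function of $e_\theta$ of the value. Suppose that it is convex as a function of $e_\eta$ of the value for some $\eta<\theta$, in the sense of Definition \ref{defconv}. We prove that the losses $\Delta_n$ of successive policies satisfy
\begin{equation}\label{Psi}
\Delta_{n+1}\le\Psi(\Delta_n),\qquad \Psi(\Delta):=\Delta-e_\theta^{-1}\big(e_\eta(\Delta)\big),
\end{equation}
and that equality can hold for all $n$ at once. For $\theta\eta\ne0$, the map $\Psi$ is Newton's step for the scalar equation $m^{\eta/\theta}=1$, in the variable $m=e^{-\theta\Delta}$. Thus the familiar analogy with Newton's method becomes an exact global comparison.

The sign of $\eta$ separates logarithmic from linear complexity. For $\theta>0$ and constant coefficients, we show that every non-convex Hamiltonian does have problems on which the algorithm is slow. Asset management has $\eta=\theta/(1+\theta)$, whatever the factor process. Its worst case is a single defaultable bond, whose price jumps at the moment when the investment opportunities change. This is the kind of jump excluded in \cite{DL}.

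Several ingredients are known. Backward equations were applied to Howard's algorithm in \cite{KSS}. Exponential changes of the unknown with a second exponent go back to Zariphopoulou \cite{Za}, and Frei and Schweizer \cite{FS} bound values between two such transforms. Our computation for portfolios is a local form of the H\"older duality bound used by Guasoni and Robertson \cite{GR}. It rests on the inf-convolution rule for exponential utilities; see \cite{BEK}. A complexity bound that depends only on the initial loss is in the spirit of self-concordance \cite{NN}.

Section \ref{setting} describes the control problem. Section \ref{dp} defines the algorithm and states the main results, which are proved in Sections \ref{worst} and \ref{nec}. Section \ref{appl} treats asset management and drift control. The Appendix shows that the algorithm is well defined in the asset management model.

\section{Analytical Setting}\label{setting}

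\subsection{Noise and Changes of Measure}
Let $W$ be a $d$-dimensional Brownian motion. Let $N$ be an independent Poisson random measure with compensator $\nu(dz)dt$, where $\nu$ is a $\sigma$-finite measure on a Borel space, and write $\tilde N$ for the compensated measure. Either source of noise may be absent. We use the augmented natural filtration $(\F_t)$. Every local martingale is then a constant plus stochastic integrals against $W$ and $\tilde N$ \cite[Theorem III.4.34]{JS}.

The horizon is an almost surely finite stopping time $\tau$, at which all processes are stopped. This covers fixed horizons, exit times and exponential killing. A prime on a vector or matrix denotes transposition, and $\|\cdot\|$ is the norm of $L^2(\nu)$.

A \emph{slope} is a pair $\zeta=(Z,K)\in\R^d\times(L^2\cap L^\infty)(\nu)$. A process $Y$ is \emph{regular}, with \emph{driver} $\delta$ and slope $\zeta$, if
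\[
dY_t=-\delta_t\,dt+Z_t'dW_t+\int K_t(z)\,\tilde N(dt,dz),
\]
where the coefficients are predictable, $K$ is bounded, and $\int_0^\tau(|\delta|+|Z|^2+\|K\|^2)dt<\infty$.

A \emph{tilt} is a pair $p=(b,\ell)$ with $b\in\R^d$, $\ell>0$ and $\sqrt\ell-1\in L^2(\nu)$. A predictable tilt is required to satisfy $\int_0^\tau(|b|^2+\|\sqrt\ell-1\|^2)dt<\infty$. It defines a strictly positive local martingale
\[
\chi(p)=\mathcal E\Big(\int b'dW+\iint(\ell-1)\,d\tilde N\Big).
\]
For $r\in\R$ put
\[
E^p_r(\zeta)=b'Z+\frac r2|Z|^2+\int\big[\ell\,e_r(K)-K\big]d\nu .
\]
The integral converges because $|\ell-1|\le(\sqrt\ell-1)^2+2|\sqrt\ell-1|$. Both $e_r(y)$ and $E_r^p(\zeta)$ are continuous and nondecreasing in $r$, and $E_0^p$ is linear. We often use the identity $e_r(x+y)=e_r(x)+e^{rx}e_r(y)$.

If $Y$ is regular, It\^o's formula and the product rule show that
\begin{equation}\label{ito}
\chi(p)\,e_r(Y)-\int_0^\cdot\chi(p)\,e^{rY}\big(E_r^p(\zeta)-\delta\big)dt\quad\text{is a local martingale.}
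\end{equation}

\subsection{Problem Formulation}
At each $(t,\omega)$ there is a set $\J_t$ of actions. An action $h$ has a cost rate $g_t(h)$ and a tilt $(\beta_t(h),\lambda_t(h))$. These data may depend on the past in any way, for instance through a factor process. A \emph{control} is a predictable process $h_t\in\J_t$ such that $(\beta(h),\lambda(h))$ is a predictable tilt and $g(h)$ is predictable with $\int_0^\tau|g(h)|dt<\infty$. Set
\[
\chi^h=\chi\big(\beta(h),\lambda(h)\big),\qquad \Gamma^h_t=\chi^h_t\exp\Big(\theta\int_0^tg_s(h_s)ds\Big).
\]
When $\E\chi^h_\tau=1$, the density $\chi^h_\tau$ defines a measure $\PP^h$, under which $W$ has drift $\beta(h)$ and $N$ has intensity $\lambda(h)\nu$.

Given an $\F_\tau$-measurable terminal cost $\xi$, the value process of $h$ is
\[
Y^h_t=\frac1\theta\ln\E\Big[\frac{\Gamma^h_\tau}{\Gamma_t^h}e^{\theta\xi}\,\Big|\,\F_t\Big]\quad(\theta\neq0),\qquad
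Y^h_t=\E^h\Big[\int_t^\tau g(h)ds+\xi\,\Big|\,\F_t\Big]\quad(\theta=0).
\]

\begin{definition}
Fix a regular reference process $\Xi$, equal to zero unless stated otherwise. A control $h$ is \emph{admissible} if the expectation defining $Y_0^h$ is finite, $Y^h-\Xi$ is bounded, and, when $\theta=0$, $\E\chi_\tau^h=1$. Its \emph{loss} $\Delta(h)\in[0,\infty]$ is the least constant such that $Y^h\le Y^k+\Delta(h)$ for every admissible $k$.
\end{definition}

Thus $\Delta(h)$ is the uniform distance from $Y^h$ to the optimal value.

\section{Dynamic Programming and Policy Improvement}\label{dp}

\subsection{The Hamiltonian}
Suppressing $(t,\omega)$, define
\[
f^h(\zeta)=g(h)+E_\theta^{(\beta(h),\lambda(h))}(\zeta),\qquad F(\zeta)=\inf_{h\in\J}f^h(\zeta).
\]
We call $F$ the Hamiltonian. The pair $p(h,\zeta):=(\beta(h)+\theta Z,\ \lambda(h)e^{\theta K})$ is a tilt, and direct substitution gives
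\begin{equation}\label{shift}
f^h(\bar\zeta)=f^h(\zeta)+E_\theta^{p(h,\zeta)}(\bar\zeta-\zeta).
\end{equation}
For a control $h$ and a regular process $Y$, It\^o's formula gives
\begin{equation}\label{mult}
\Gamma^he^{\theta Y}=e^{\theta Y_0}\,\chi\big(p(h,\zeta)\big)\exp\Big(\theta\int_0^\cdot\big(f^h(\zeta)-\delta\big)dt\Big).
\end{equation}

\begin{lemma}\label{bsde}
If $h$ is admissible, then $\Gamma^he^{\theta Y^h}$ is a uniformly integrable martingale. Moreover $Y^h$ is regular, with a slope $\zeta^h$ and driver $f^h(\zeta^h)$.
\end{lemma}

\begin{proof}
The first statement holds by definition. Also by definition, $\chi^he_\theta(Y^h+\int g(h)dt)$ is a local martingale. Apply martingale representation and solve for $Y^h$ by It\^o's formula. This expresses $Y^h$ as a semimartingale driven by $W$ and $N$, with absolutely continuous drift. Its jumps are bounded, so it is regular. Formula \eqref{ito} with $r=\theta$ identifies the driver.
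\end{proof}

\begin{definition}
An \emph{improvement} of an admissible control $h$ is an admissible control $\hat h$ with $f^{\hat h}(\zeta^h)=F(\zeta^h)$, $dt\otimes d\PP$-almost everywhere on $[0,\tau]$. A \emph{run} is a sequence $h_0,h_1,\ldots$ in which each control is an improvement of its predecessor. We write $\Delta_n=\Delta(h_n)$.
\end{definition}

This is the usual algorithm. Suppose that $Y^h_t=u(t,X_t)$, where $u$ is smooth and $X$ is a jump-diffusion with volatility $\Lambda$ and jump size $j$. Then $Z=\Lambda'Du$ and $K=u(t,x+j)-u(t,x)$. Lemma \ref{bsde} becomes the linear integro-differential equation for $u$, and $\hat h$ minimizes the expression in the HJB equation. Our formulation does not need $u$ to be smooth.

\subsection{The Convexity Index}
By \eqref{shift}, a minimizer at $\zeta$ yields a function with parameter $\theta$ which touches $F$ from above. We ask that the same function with parameter $\eta$ touch $F$ from below.

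\begin{definition}\label{defconv}
Let $\eta\le\theta$. The Hamiltonian is \emph{$\eta$-convex} if, for all $(t,\omega)$, all slopes $\zeta,\bar\zeta$ and every action $h$ with $f^h(\zeta)=F(\zeta)$,
\begin{equation}\label{conv}
F(\bar\zeta)\ge F(\zeta)+E_\eta^{p(h,\zeta)}(\bar\zeta-\zeta).
\end{equation}
The \emph{index} $\eta^*\in[-\infty,\theta]$ is the supremum of all such $\eta$.
\end{definition}

By monotonicity and continuity of $E_r^p$ in $r$, the Hamiltonian is $\eta$-convex exactly when $\eta\le\eta^*$.

If the infimum defining $F$ is always attained, $0$-convexity is ordinary convexity. Indeed, \eqref{conv} with $\eta=0$ gives a supporting affine function at each point. Conversely, a convex function on a line which is touched from above by a differentiable function lies above their common tangent.

\subsection{Main Results}
Recall $\Psi$ from \eqref{Psi}, and write $\Psi^n$ for its $n$th iterate.

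\begin{theorem}\label{main}
Let $\eta<\theta$ be real numbers.
\begin{enumerate}
\item If $F$ is $\eta$-convex, every run with $\Delta_0<\infty$ satisfies $\Delta_{n+1}\le\Psi(\Delta_n)$, and hence $\Delta_n\le\Psi^n(\Delta_0)$.
\item There is an $\eta$-convex problem, ending at the first jump of a Poisson process, which for each $\Delta>0$ has a run with $\Delta_n=\Psi^n(\Delta)$ for all $n\geq0$. With a fixed horizon $T$, these values are attained in the limit $T\to\infty$.
\item Let $n(\Delta,\varepsilon)$ be the largest number of steps needed, over all $\eta$-convex problems, to reduce a loss of at most $\Delta$ to at most $\varepsilon>0$. Then $n(\Delta,\varepsilon)=\min\{n:\Psi^n(\Delta)\le\varepsilon\}$. As $\Delta\to\infty$ with $\varepsilon$ fixed,
\[
n(\Delta,\varepsilon)\sim
\begin{cases}
\ln\Delta\big/\ln\frac{\theta}{\theta-\eta},&\eta>0,\\[2pt]
\theta\Delta/\ln\Delta,&\eta=0,\\[2pt]
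\Delta\big/e_\theta^{-1}(1/|\eta|),&\eta<0.
\end{cases}
\]
As $\varepsilon\to0$ with $\Delta>0$ fixed, $n(\Delta,\varepsilon)=\log_2\ln(1/\varepsilon)+O(1)$.
\end{enumerate}
\end{theorem}

The second result concerns one Hamiltonian at a time.

\begin{assumption}\label{const}
We have $\theta>0$, the data $\J,g,\beta,\lambda$ do not depend on $(t,\omega)$, and the infimum defining $F(\zeta)$ is attained for every slope $\zeta$.
\end{assumption}

A \emph{problem with Hamiltonian $F$} is then a choice of the stopping time $\tau$, the terminal cost $\xi$ and the reference process $\Xi$.

\begin{theorem}\label{converse}
Under Assumption \ref{const}, the following hold.
\begin{enumerate}
\item If $\eta^*\ge0$, the supremum of $\Delta_1/\Delta_0$, over all problems with Hamiltonian $F$ and all runs with $0<\Delta_0<\infty$, equals $1-\eta^*/\theta$.
\item If $\eta^*<0$, there is a constant $C$ with the following property. For all $\Delta>0$ and $n\geq 1$, there are a problem with Hamiltonian $F$ and a constant control $h_0$ with $\Delta_0\le\Delta$, such that every run from $h_0$ has
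\[
\Delta_n\ge\Delta-C(n+1).
\]
\item If $\eta^*=-\infty$ and $\lambda\equiv1$, then statement 2 holds for every $C>0$.
\end{enumerate}
\end{theorem}

Under Assumption \ref{const}, therefore, the number of steps needed to halve a large loss $\Delta$ is uniformly $o(\Delta)$ if and only if $F$ is convex. In the situation of statement 3, no bound in terms of the initial loss alone exists.

\begin{proof}[Proof of Theorems \ref{main} and \ref{converse}]
Statements 1 and 2 of Theorem \ref{main} are Propositions \ref{upper} and \ref{onejump}. Since $\Psi$ is increasing, they give the formula for $n(\Delta,\varepsilon)$. The asymptotics are in Lemma \ref{scalar}. Theorem \ref{converse} is proved in Sections \ref{nec1} and \ref{nec2}.
\end{proof}

\section{The Exact Worst Case}\label{worst}
Throughout this section $L:=\theta-\eta>0$. The argument has three steps.

\smallskip\noindent\emph{Step 1.} We study the scalar map $\Psi$.

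\smallskip\noindent\emph{Step 2.} We compare the gain made by the improvement, measured on the scale $e_\theta$, with the gain made by any other control, measured on the scale $e_\eta$. Under a common tilt, the drifts of both are governed by the same Bellman residual. A linear combination of the two gains removes the need to estimate that residual.

\smallskip\noindent\emph{Step 3.} We exhibit a model in which the resulting bound is an equality.

\subsection{The Scalar Map}
For $\Delta\ge0$ put
\[
\alpha(\Delta)=\frac1{1-L\,e_\eta(-\Delta)}\in(0,1].
\]
Since $e_\eta(\Delta)=-e^{\eta\Delta}e_\eta(-\Delta)$, we have
\begin{equation}\label{alpha}
1+\theta e_\eta(\Delta)=e^{\eta\Delta}+Le_\eta(\Delta)=e^{\eta\Delta}/\alpha(\Delta)>0.
\end{equation}
Hence $\Psi$ is well defined, $\Psi(0)=0$, and $d\Psi/d\Delta=1-\alpha$.

\begin{lemma}\label{scalar}
The map $\Psi$ is an increasing convex bijection of $[0,\infty)$, and $\Psi(\Delta)<\Delta$ for $\Delta>0$. If $\eta\ge0$, then $\Psi(\Delta)\le(1-\eta/\theta)\Delta$. If $\theta\ge0$, then
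\[
\Psi(\Delta)\le\Delta-(1-e^{-L\Delta})/L\le L\Delta^2/2 .
\]
The number $\min\{n:\Psi^n(\Delta)\le\varepsilon\}$ has the asymptotics stated in Theorem \ref{main}.
\end{lemma}

\begin{proof}
The function $\alpha$ is positive and strictly decreasing, with $\alpha(0)=1$. This gives the first statement. If $\eta\ge0$, then $\alpha$ decreases to $\eta/\theta$. If $\theta\ge0$, then $e_\eta\ge e_{-L}$, so $\alpha(\Delta)\ge e^{-L\Delta}$. Integration gives the two bounds.

The iterates of $\Psi$ cross any compact subinterval of $(0,\infty)$ in a bounded number of steps. As $\Delta\to\infty$, the ratio $\Psi(\Delta)/\Delta$ tends to $1-\eta/\theta$ if $\eta>0$. The decrement $\Delta-\Psi(\Delta)$ equals $\theta^{-1}\ln(1+\theta\Delta)$ if $\eta=0$, and tends to $e_\theta^{-1}(1/|\eta|)$ if $\eta<0$. These facts give the three asymptotics in $\Delta$. Finally $\Psi(\Delta)\sim L\Delta^2/2$ as $\Delta\to0$, which gives the asymptotics in $\varepsilon$.
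\end{proof}

\subsection{The Upper Bound}

\begin{proposition}\label{upper}
Let $F$ be $\eta$-convex, let $h$ and $k$ be admissible, and let $\hat h$ be an improvement of $h$. Suppose that $Y^h\le Y^k+\Delta$ for a constant $\Delta\ge0$. Then
\begin{equation}\label{pointwise}
e_\theta\big(Y^{\hat h}-Y^h\big)\le\alpha(\Delta)\,e_\eta\big(Y^k-Y^h\big),
\end{equation}
and $Y^{\hat h}\le Y^k+\Psi(\Delta)$. In particular $\Delta(\hat h)\le\Psi(\Delta(h))$ whenever $\Delta(h)<\infty$.
\end{proposition}

\begin{proof}
Put $\alpha=\alpha(\Delta)$, $p=p(\hat h,\zeta^h)$, $\chi=\chi(p)$, and
\[
\rho=f^h(\zeta^h)-F(\zeta^h)\ge0,\qquad R=e_\theta(Y^{\hat h}-Y^h),\qquad S=e_\eta(Y^k-Y^h).
\]
The processes $R$ and $S$ are bounded and vanish at $\tau$. Also $\int_0^\tau\rho\,dt<\infty$, because $F(\zeta^h)=f^{\hat h}(\zeta^h)$.

By Lemma \ref{bsde} and \eqref{shift}, the driver of $Y^{\hat h}-Y^h$ is $E_\theta^p(\zeta^{\hat h}-\zeta^h)-\rho$. By \eqref{conv}, the driver of $Y^k-Y^h$ satisfies
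\[
f^k(\zeta^k)-f^h(\zeta^h)\ \ge\ F(\zeta^k)-F(\zeta^h)-\rho\ \ge\ E_\eta^p(\zeta^k-\zeta^h)-\rho .
\]
It follows from \eqref{ito} that
\[
\chi R-\int\chi(1+\theta R)\rho\,dt\qquad\text{and}\qquad \chi S-\int\chi(1+\eta S)\rho\,dt
\]
are a local martingale and a local supermartingale respectively.

Since $S\ge e_\eta(-\Delta)$, we have $\alpha(1-LS)\le1$, that is,
\begin{equation}\label{key}
\alpha(1+\eta S)\le1+\theta\alpha S .
\end{equation}
Set $Q=\alpha S-R$. By \eqref{key}, $\alpha(1+\eta S)-(1+\theta R)\le\theta Q$. So $\chi Q-\int\theta\rho\chi Q\,dt$ is a local supermartingale. Therefore so is
\[
e^{-\theta\int\rho\,dt}\,\chi Q=\Gamma^{\hat h}e^{\theta(Y^h-Y^h_0)}Q,
\]
where the equality is \eqref{mult}. The absolute value of this process is at most a constant multiple of the uniformly integrable martingale $\Gamma^{\hat h}e^{\theta Y^{\hat h}}$. It is thus a uniformly integrable supermartingale with terminal value zero. Hence $Q\ge0$, which is \eqref{pointwise}.

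For $x\le\Delta$ put $s(x)=e_\eta(-x)$ and $\phi(x)=x+e_\theta^{-1}(\alpha s(x))$. Inequality \eqref{key} holds with $s(x)$ in place of $S$, and its left side is positive. So $\phi$ is well defined and
\[
\frac{d\phi}{dx}=1-\frac{\alpha(1+\eta s)}{1+\theta\alpha s}\ge0 .
\]
At $x=\Delta$ there is equality in \eqref{key}. Together with \eqref{alpha}, this gives $1+\theta\alpha s(\Delta)=(1+\theta e_\eta(\Delta))^{-1}$, so $\phi(\Delta)=\Psi(\Delta)$ for $\theta\ne0$. For $\theta=0$ the same conclusion follows from $\alpha=e^{\eta\Delta}$. Now \eqref{pointwise} yields
\[
Y^{\hat h}-Y^k\le\phi(Y^h-Y^k)\le\Psi(\Delta).\qedhere
\]
\end{proof}

\begin{remark}
The proof uses one competitor $k$ at a time. The bound therefore remains valid if the admissible class is reduced, for example by requiring $\E\chi^h_\tau=1$ as in \cite{DL}. It also gives a stopping rule. If $\Delta_n<\infty$, then $\Delta_n-\Psi(\Delta_n)\le\|Y^{h_n}-Y^{h_{n+1}}\|_\infty$, that is,
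\[
e_\eta(\Delta_n)\le e_\theta\big(\|Y^{h_n}-Y^{h_{n+1}}\|_\infty\big).
\]
\end{remark}

\subsection{The Extremal Problem}
Let $N$ be a Poisson process of rate one, let $\tau$ be its first jump time, and let $\xi=0$. There is no Brownian motion. The actions are the numbers $y\in\R$, with
\begin{equation}\label{model}
\lambda(y)=e^{-Ly},\qquad g(y)=e_\eta(y)-\lambda(y)e_\theta(y).
\end{equation}

\begin{proposition}\label{onejump}
This problem has the properties stated in part 2 of Theorem \ref{main}.
\end{proposition}

\begin{proof}
Slopes are real numbers $K$, and
\begin{equation}\label{modelf}
f^y(K)+K=e_\eta(y)+e^{\eta y}e_\theta(K-y)\ \ge\ e_\eta(y)+e^{\eta y}e_\eta(K-y)=e_\eta(K),
\end{equation}
with equality only at $y=K$. So $F(K)=e_\eta(K)-K$. The tilt at the minimizer is $e^{\eta K}$, and \eqref{conv} holds with equality.

Taking $K=0$ shows that $g\ge0=g(0)$. Every admissible $k$ has $Y^k\ge0$. This is clear for $\theta=0$. For $\theta\ne0$, the process $\Gamma^k/\theta$ is a local submartingale, and it is of class (D) by Lemma \ref{bsde}, which gives the claim. The zero control has value zero, so $\Delta(k)=\|Y^k\|_\infty$.

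Consider the constant control $y=-x$, where $x\geq0$. By \eqref{modelf},
\begin{equation}\label{rhs}
g(-x)+\lambda(-x)e_\theta(-v)=e^{-\eta x}\big[e_\theta(x-v)-e_\eta(x)\big].
\end{equation}
This is strictly decreasing in $v$ and vanishes at $v=\Psi(x)$. Under this control $\tau$ is exponential with rate $\lambda=\lambda(-x)$. Writing $g=g(-x)$, we get $\lambda-\theta g=\lambda e^{-\theta\Psi(x)}>0$, and so
\[
\E^y\big[e^{\theta g\tau}\big]=\frac\lambda{\lambda-\theta g}=e^{\theta\Psi(x)}.
\]
For $\theta=0$ we get $\E^y[g\tau]=\Psi(x)$. The value process is therefore $\Psi(x)1_{\{t<\tau\}}$. Its slope is $-\Psi(x)$, so the unique improvement is the constant control $-\Psi(x)$. Starting from $x=\Psi^{-1}(\Delta)$ gives $\Delta_n=\Psi^n(\Delta)$ for all $n$.

For a fixed horizon $T$, allow only the action $0$ after the jump, and start from the same action. Before the jump, $Y^{h_n}_t=v_n(T-t)$. Here $v_n(0)=0$, and the derivative of $v_n$ is \eqref{rhs} with $v=v_n$ and $x=v_{n-1}$, where $v_{-1}\equiv\Psi^{-1}(\Delta)$. This derivative has the sign of $\Psi(v_{n-1})-v_n$. By induction, $0\le v_n\le\Psi^n(\Delta)$ and $v_n(s)\to\Psi^n(\Delta)$ as $s\to\infty$.
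\end{proof}

\section{Necessity of Convexity}\label{nec}
Assumption \ref{const} is in force in this section. We turn a single failure of \eqref{conv} into a problem on which the algorithm is slow.

\subsection{A Family of Test Problems}
Fix slopes $\zeta\ne\zeta^*$, with respective minimizers $a$ and $a^*$. Let $\Xi^\zeta$ be the L\'evy process started at zero with driver $F(\zeta)$ and slope $\zeta$. Put
\[
\Xi=\Xi^{\zeta^*},\qquad \xi=\Xi_\tau,\qquad D=\Xi^\zeta-\Xi^{\zeta^*},\qquad B=\|K-K^*\|_\infty .
\]
Thus $D$ is a non-deterministic L\'evy process whose jumps are bounded by $B$.

The horizon $\tau$ will be built from finitely many exit times of $D$ from bounded intervals, followed by a bounded delay. A constant tilt defines a measure on each $\F_t$, under which $D$ is again a non-deterministic L\'evy process. The probability of $\{\tau>t\}$ under this measure tends to zero. Hence the density of a constant tilt, stopped at $\tau$, is uniformly integrable.

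For a control $k$ write $G^k=Y^k-\Xi$ and $U^k=\Gamma^ke^{\theta\Xi}$. For admissible controls, Lemma \ref{bsde} and \eqref{mult} give three facts.
\begin{itemize}
\item[(a)] $U^ke^{\theta G^k}$ is a uniformly integrable martingale. So $U^k$ is of class (D).
\item[(b)] $U^k$ is a submartingale, so $G^k\ge0$. The process $U^ke^{\theta D}$ is a submartingale up to any stopping time until which $D$ is bounded.
\item[(c)] If $\hat h$ is an improvement of $h$, then $U^{\hat h}e^{\theta G^h}$ is a supermartingale. So $G^{\hat h}\le G^h$.
\end{itemize}
The constant control $a^*$ has $G^{a^*}=0$. Hence $\Delta(k)=\|G^k\|_\infty$.

The initial control will be the constant $a$. Put $\zeta_s=\zeta^*+s(\zeta-\zeta^*)$ and
\[
\kappa(s)=f^a(\zeta_s)-sF(\zeta)-(1-s)F(\zeta^*).
\]
This function is smooth and convex, and $\kappa(1)=0$. Write $\dot\kappa$ for its derivative and $p=p(a,\zeta)$. From \eqref{shift} and the identity $e_\theta(\eta y/\theta)=(\eta/\theta)e_\eta(y)$, we get
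\begin{align}
\kappa(1-\eta/\theta)&=\frac\eta\theta\Big[F(\zeta)+E^p_\eta(\zeta^*-\zeta)-F(\zeta^*)\Big],\label{k1}\\
-\dot\kappa(1)&=F(\zeta)+E^p_0(\zeta^*-\zeta)-F(\zeta^*).\label{k2}
\end{align}
Let $\PP_s$, with expectation $\E_s$, be the measure given by the tilt $p(a,\zeta_s)$. Under $\PP_s$ the process $D$ has mean rate $\dot\kappa(s)$. By \eqref{mult}, the density process of $\PP_s$ is
\begin{equation}\label{dens}
U^a_t\exp\big(\theta sD_t-\theta\kappa(s)t\big).
\end{equation}
Taking $s=0$ gives, for $t\le\tau$,
\begin{equation}\label{G0}
e^{\theta G^a_t}=\E_0\big[e^{\theta\kappa(0)(\tau-t)}\,\big|\,\F_t\big].
\end{equation}
Below we always have $\kappa(0)>0$. So $G^a\ge0$, and $a$ is admissible as soon as $G^a$ is bounded above. During the final delay, $G^a$ equals $\kappa(0)$ times the remaining time.

\subsection{The Best Contraction Factor}\label{nec1}

\begin{proof}[Proof of part 1 of Theorem \ref{converse}]
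The upper bound follows from Proposition \ref{upper} and Lemma \ref{scalar}. If $\eta^*=\theta$, let $\eta\uparrow\theta$ in that bound, and there is nothing more to prove.

Otherwise take $\eta\in(\eta^*,\theta)$. Choose $\zeta$, $a$ and $\bar\zeta=\zeta^*$ violating \eqref{conv}. By \eqref{k1}, $\kappa(1-\eta/\theta)>0$. Convexity gives $\kappa(0)>0$. Let $s$ be the first zero of $\kappa$ in $(1-\eta/\theta,1]$. Then $\dot\kappa(s)\le0$.

For $c>B$, let $\sigma$ be the exit time of $x=c+D$ from $(B,c+1)$. Then $0\le x_\sigma\le c+1+B$. Put $\tau=\sigma+x_\sigma/\kappa(0)$, so that $G^a_\sigma=x_\sigma$. Since $U^ae^{\theta D}$ is the density of $\PP_1$, we have $G^a=x$ on $[0,\sigma]$. Thus $c\le\Delta_0\le c+1+B$.

The slope of $Y^a$ is $\zeta$ up to $\sigma$ and $\zeta^*$ afterwards. Let $h_1$ use $a$ up to $\sigma$ and $a^*$ afterwards. Formula \eqref{G0}, with $\sigma$ in place of $\tau$, gives $0\le G^{h_1}\le G^a$. So $h_1$ is an improvement.

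Under $\PP_s$ the process $D$ is a supermartingale. At the upper exit $D_\sigma\ge1$, and at the lower exit $-c\le D_\sigma\le B-c$. By optional stopping, the lower exit has $\PP_s$-probability at least $1/(1+c)$. By \eqref{dens},
\[
e^{\theta G_0^{h_1}}=\E[U^a_\sigma]=\E_s\big[e^{-\theta sD_\sigma}\big]\ge\frac{e^{\theta s(c-B)}}{1+c}.
\]
Hence $\liminf_{c\to\infty}\Delta_1/\Delta_0\ge s>1-\eta/\theta$. Now let $\eta\downarrow\eta^*$.
\end{proof}

\subsection{Non-Convex Hamiltonians}\label{nec2}
Suppose that $\dot\kappa(1)<0$. Then $\kappa(0)>0$, and $D$ drifts to $-\infty$ under the tilt $p(a,\zeta)$. Let $\pi(u)$ be the probability that a L\'evy process with this law ever reaches $[u,\infty)$. We have $\pi(u)\to0$ as $u\to\infty$.

We build a chain of stages, each with an exit that is costly to reach. The exit looks attractive for as long as the next stage is played badly. The algorithm can then repair only one stage at each step.

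\begin{lemma}\label{ladder}
Suppose that $u,v,w,\epsilon>0$ satisfy $v>w+B$ and
\begin{align}
e^{\theta(B+\epsilon)}-1&\le(1-e^{-\theta w})\big(e^{\theta(v-w-B)}-1\big),\label{c1}\\
\pi(u)\,e^{\theta(v+\epsilon)}&\le e^{\theta\epsilon}-1.\label{c2}
\end{align}
Let $n\ge1$ and $c>n(u+v)$. There is a horizon $\tau$ for which $\Delta(a)\le c+B+\epsilon$, and for which every run from $h_0=a$ has $\Delta_n\ge c-n(u+v)-w$.
\end{lemma}

\begin{proof}
Put $c_j=c-j(u+v)>0$. The stages are visited in the order $n,n-1,\dots,0$, starting at $\sigma_n=0$. In a stage $j\ge1$ begun at time $\sigma_j$, set $x_t=c_j+D_t-D_{\sigma_j}$. The stage ends when $x$ leaves $(0,c_j+u)$. At the lower exit the problem ends. At the upper exit stage $j-1$ begins. Stage $0$ lasts for a time $c/\kappa(0)$, and then the problem ends. This defines $\tau$. Statements about stage $j$ are made on the event that it is reached.

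\smallskip\noindent\emph{Step 1: the initial control.} We show by induction that
\begin{equation}\label{up}
G^a_{\sigma_j}\le c_j+B+\epsilon .
\end{equation}
In stage $0$, the process $G^a$ decreases from $c$ to zero. In stage $j\ge1$, the process $e^{\theta(G^a-x)}$ is a $\PP_1$-martingale closed by its final value, by \eqref{dens}. At the lower exit $G^a-x\le B$. At the upper exit $G^a-x\le v+B+\epsilon$, by the induction hypothesis. Therefore, by \eqref{c2},
\[
e^{\theta(G^a_{\sigma_j}-c_j)}\le e^{\theta B}\big(1+\pi(u)e^{\theta(v+\epsilon)}\big)\le e^{\theta(B+\epsilon)}.
\]
This proves \eqref{up}. Within the stage we also get $G^a\le x+v+B+\epsilon\le c+B+\epsilon$. So $a$ is admissible, with the stated bound on its loss.

\smallskip\noindent\emph{Step 2: the iterates.} We show by induction that
\begin{equation}\label{low}
G^{h_j}_{\sigma_j}\ge c_j-w .
\end{equation}
This is clear for $j=0$. Let $j\ge1$, and let $\bar\sigma$ be the end of stage $j$. Let $m_-$ and $m_+$ be the $\F_{\sigma_j}$-conditional expectations of $U^{h_j}_{\bar\sigma}/U^{h_j}_{\sigma_j}$ multiplied by the indicators of the lower and upper exits respectively.

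By (b), $U^{h_j}e^{\theta x}$ is a submartingale during the stage. Hence
\begin{equation}\label{m1}
e^{\theta c_j}\le m_-+m_+e^{\theta(c_j+u+B)}.
\end{equation}
By the induction hypothesis, $G^{h_{j-1}}\ge c_j+u+v-w$ at the upper exit. So (c) and \eqref{up} give
\begin{equation}\label{m2}
m_-+m_+e^{\theta(c_j+u+v-w)}\le\exp\big(\theta G^{h_{j-1}}_{\sigma_j}\big)\le\exp\big(\theta G^a_{\sigma_j}\big)\le e^{\theta(c_j+B+\epsilon)}.
\end{equation}
Subtracting \eqref{m1} from \eqref{m2}, we obtain
\[
m_+e^{\theta(u+B)}\big(e^{\theta(v-w-B)}-1\big)\le e^{\theta(B+\epsilon)}-1 .
\]
By \eqref{c1}, $m_+e^{\theta(u+B)}\le1-e^{-\theta w}$. Then \eqref{m1} gives $m_-\ge e^{\theta(c_j-w)}$. By (a), $\exp(\theta G^{h_j}_{\sigma_j})\ge m_-$. This proves \eqref{low}, and the case $j=n$ is the assertion.
\end{proof}

\begin{proof}[Proof of parts 2 and 3 of Theorem \ref{converse}]
If $\eta^*<0$, then \eqref{conv} fails for $\eta=0$. By \eqref{k2} we can choose $\zeta,\zeta^*,a$ with $\dot\kappa(1)<0$. Take $w=\epsilon=1$. Choose $v$ large enough for \eqref{c1}, and then $u$ large enough for \eqref{c2}. Put
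\[
C=\max\{u+v,\ B+\epsilon+w\}.
\]
If $\Delta\le C(n+1)$, the assertion is trivial, with $h_0=a^*$. Otherwise apply Lemma \ref{ladder} with $c=\Delta-B-\epsilon$. This proves part 2.

For part 3, fix $\delta>0$. Take $u=w=\delta$ and $v=2\delta$. Choose $\epsilon\le\delta$ small enough for \eqref{c1} to hold with $B=0$. Since $\lambda\equiv1$, the jump terms in \eqref{conv} do not involve the action, and they satisfy the inequality for every $\eta\le\theta$. So for every $\eta<0$, inequality \eqref{conv} fails for a pair of slopes with $K=K^*=0$.

For this pair $B=0$. By \eqref{k2}, $D$ is a $\PP_1$-Brownian motion with variance rate $|Z-Z^*|^2$ and drift less than $\frac\eta2|Z-Z^*|^2$. Hence $\pi(u)\le e^{-|\eta|u}$, and \eqref{c2} holds when $|\eta|$ is large. The constant above is now $C=3\delta$, and $\delta$ was arbitrary.
\end{proof}

\begin{remark}
These lower bounds hold for every run, and runs exist under standard hypotheses. Suppose that $\J$ is a compact metric space, that $g$, $\beta$ and $\lambda-1\in L^2(\nu)$ are continuous in the action, and that $\ln\lambda$ is uniformly bounded. A predictable minimizer $\hat h$ exists by measurable selection. The supermartingale in (c) gives $G^{\hat h}\le G^h$.

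For a bound from below, note that $\ln U^{\hat h}$ has bounded characteristics. There are therefore constants $t_1,C_1$ such that, given $\F_t$, the event $\{\tau\le t+t_1,\ U^{\hat h}_\tau/U^{\hat h}_t\ge e^{-C_1}\}$ has probability at least $1/2$. So $G^{\hat h}$ is bounded and $\hat h$ is admissible.
\end{remark}

\section{Applications}\label{appl}

\subsection{Risk-Sensitive Asset Management}
Let $\theta>-1$, $\theta\neq0$. A portfolio $h$ takes values in a closed convex set $\mathcal C\subset\R^m$ containing the origin. Wealth satisfies $V_0=1$ and
\[
\frac{dV_t}{V_{t-}}=(a_0+h'\hat a)\,dt+h'\Sigma\,dW_t+\int h'\gamma\,\tilde N(dt,dz).
\]
The coefficients are predictable, with $\gamma_t\in L^2(\nu;\R^m)$. They may depend on any adapted factor process. The factors may be degenerate, may have jumps of infinite variation, and may jump together with prices. The investor maximizes $J(h)=-\theta^{-1}\ln\E[V_\tau^{-\theta}]$.

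The function $\varphi(x)=e_\theta(-\ln(1+x))+x$ is convex and nonnegative on $(-1,\infty)$. As in \cite{KN,DL}, It\^o's formula gives $V^{-\theta}=\Gamma^h$, with
\begin{gather*}
\beta(h)=-\theta\Sigma'h,\qquad\lambda(h)=(1+h'\gamma)^{-\theta},\\
g(h)=\frac{1+\theta}2|\Sigma'h|^2-a_0-h'\hat a+\int\varphi(h'\gamma)\,d\nu .
\end{gather*}
The action set is the convex set
\[
\J=\Big\{h\in\mathcal C:\ 1+h'\gamma>0\ \ \nu\text{-a.e.},\ \int\varphi(h'\gamma)\,d\nu<\infty\Big\}.
\]
Comparing the two sides near $-1$, $0$ and $\infty$ shows that
\begin{equation}\label{hell}
\big((1+x)^{-\theta/2}-1\big)^2\le C_\theta\,\varphi(x).
\end{equation}
So each action defines a tilt. With $\xi=0$ we have $J(h)=-Y_0^h$.

\begin{theorem}\label{am}
The Hamiltonian of this problem is $\eta$-convex with $\eta=\theta/(1+\theta)$. The resulting bound $\Delta_n\le\Psi^n(\Delta_0)$ is attained for all $n$ in a market with one defaultable bond and no Brownian motion, traded until default.
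\end{theorem}

\begin{proof}
We have
\begin{align*}
f^k(\zeta)={}&-a_0-k'\hat a+\frac12|\Sigma'k|^2+\frac\theta2|Z-\Sigma'k|^2\\
&+\int\big[e_\theta\big(K-\ln(1+k'\gamma)\big)-K+k'\gamma\big]d\nu .
\end{align*}
Let $h$ be a minimizer at $\zeta$, let $k\in\J$, and write $p(h,\zeta)=(b,\ell)$. Put
\[
q=\Sigma'(k-h),\qquad x=\ln\frac{1+k'\gamma}{1+h'\gamma},\qquad(\tilde Z,\tilde K)=\bar\zeta-\zeta .
\]
Let $\partial\ge0$ be the right derivative at $s=0$ of $s\mapsto f^{h+s(k-h)}(\zeta)$. The integrand is convex in $s$, so monotone convergence allows differentiation under the integral. Its derivative is $-\ell e_1(x)+(k-h)'\gamma$. This is bounded above by an integrable difference quotient, and it is integrable because $\partial\ge0$. Expanding, we find
\begin{align*}
f^k(\bar\zeta)-F(\zeta)-E_\eta^{(b,\ell)}(\bar\zeta-\zeta)-\partial
={}&\frac12|q|^2+\frac\theta2|\tilde Z-q|^2-\frac\eta2|\tilde Z|^2\\
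&+\int\ell\,\big[e_\theta(\tilde K-x)+e_1(x)-e_\eta(\tilde K)\big]d\nu .
\end{align*}
The quadratic terms equal $\frac{1+\theta}2|q-\eta\tilde Z|^2\ge0$. For fixed $y$, the derivative of $e_\theta(y-x)+e_1(x)$ in $x$ has the sign of $x-\eta y$, and the value at $x=\eta y$ is $e_\eta(y)$. So the integrand is nonnegative. Taking the infimum over $k$ proves \eqref{conv}.

For the last statement take a Poisson process of rate one, $\mathcal C=\R$, $a_0=\hat a=\Sigma=0$ and $\gamma=-1$. Substitute $1-h=e^{\eta y}$. Since $\theta\eta=\theta-\eta$, we get $\lambda=e^{-(\theta-\eta)y}$. Also
\[
g+\lambda e_\theta(y)=e_\theta(y-\eta y)+e_1(\eta y)=e_\eta(y).
\]
This is the model \eqref{model}.
\end{proof}

To make the algorithm well defined, we impose conditions on the asset prices only.

\begin{assumption}\label{market}
The horizon is a constant $T$. The processes $a_0$, $\hat a$, $\Sigma$ and $\|\gamma\|$ are bounded, and $\Sigma\Sigma'$ is uniformly positive definite.
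\end{assumption}

Let $\bar a$ be a bound for $|a_0|$, and let $\bar s^2$ be a bound for $\hat a'(\Sigma\Sigma')^{-1}\hat a$.

\begin{proposition}\label{exist}
Under Assumption \ref{market}, every admissible portfolio has a unique improvement. The portfolio $h_0=0$ is admissible, and
\[
\Delta(h_0)\le\Big(2\bar a+\frac{\bar s^2}{2\min\{1,1+\theta\}}\Big)T .
\]
Moreover $J(k)\le J(h)+\Delta(h)$ for every admissible $h$ and every control $k$.
\end{proposition}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{corollary}
Let $\theta>0$ and let Assumption \ref{market} hold. Start from $h_0=0$, and put
\[
n_0=\big\lceil(1+\theta)\ln^+\big(\theta(2\bar a+\bar s^2/2)T\big)\big\rceil .
\]
Then $\Delta_{n_0+j}\le(2/\theta)\,2^{-2^j}$ for all $j\ge0$.
\end{corollary}

\begin{proof}
By Theorems \ref{main} and \ref{am} and Lemma \ref{scalar},
\[
\Delta_{n+1}\le\min\big\{e^{-1/(1+\theta)}\Delta_n,\ \theta\Delta_n^2/2\big\}.
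\]
The first bound gives $\theta\Delta_{n_0}\le1$. Then iterate the second.
\end{proof}

For $-1<\theta<0$ we have $\eta<0$, and the defaultable bond requires a number of steps linear in the initial loss. The Kelly criterion $\theta=0$ therefore separates the two worst-case regimes.

\subsection{Control of the Drift}
Suppose that $\lambda\equiv1$, and put $H(Z)=\inf_{h\in\J}\{g(h)+\beta(h)'Z\}$.

\begin{proposition}\label{drift}
If $H+\frac L2|\cdot|^2$ is finite and convex for all $(t,\omega)$, where $L>0$ is a constant, then $F$ is $(\theta-L)$-convex.
\end{proposition}

\begin{proof}
A minimizer $h$ at $Z$ gives an affine function touching $H$ from above. So the convex function $H+\frac L2|\cdot|^2$ is differentiable at $Z$, with gradient $\beta(h)+LZ$. Hence
\[
H(\bar Z)\ge H(Z)+\beta(h)'(\bar Z-Z)-\tfrac L2|\bar Z-Z|^2 .
\]
Now use $F(\zeta)=H(Z)+\frac\theta2|Z|^2+\int[e_\theta(K)-K]d\nu$ and $e_\theta\ge e_{\theta-L}$.
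\end{proof}

Conversely, under Assumption \ref{const}, inequality \eqref{conv} implies that $H+\frac{\theta-\eta}2|\cdot|^2$ is convex. So $\eta^*=\theta-L^*$, where $L^*\in[0,\infty]$ is the least semiconvexity constant of $H$. For $\theta>L^*$ the algorithm needs $O(\ln\Delta)$ steps. For $0<\theta<L^*<\infty$ its worst case is of order $\Delta$. If $\J$ is finite and $H$ is not affine, then $L^*=\infty$ and part 3 of Theorem \ref{converse} applies.

Finally, consider discounted entropy-regularized control, as in \cite{HWZ,MWZ,TWZ}. Let $\theta=0$. Discounting at rate $r>0$ is represented by taking for $\tau$ the first jump of an uncontrolled Poisson process of rate $r$. The actions are probability measures $h$ on a Borel space, with finite relative entropy with respect to a fixed probability measure $h_0$. For a temperature $\mu>0$, set
\[
\beta(h)=\int\beta^0\,dh,\qquad g(h)=\int g^0\,dh+\mu\,\mathrm{KL}(h\,|\,h_0).
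\]
Here $\beta^0$ and $g^0$ are predictable fields with $|\beta^0|\le\bar\beta$ and $0\le g^0\le\bar g$, where $\bar\beta,\bar g>0$.

\begin{corollary}
Put $L=\bar\beta^2/\mu$ and $n_0=\lceil2L\bar g/r\rceil$. For every $r>0$, the run from $h_0$ is well defined, and $\Delta_{n_0+j}\le(2/L)\,2^{-2^j}$ for all $j\ge0$.
\end{corollary}

\begin{proof}
We have $H(Z)=-\mu\ln\int\exp(-(g^0+Z'\beta^0)/\mu)\,dh_0$, and the minimizer is the corresponding Gibbs measure. The Hessian of $H$ is $-1/\mu$ times a covariance matrix of $\beta^0$. So Proposition \ref{drift} applies.

Let $h$ be admissible and let $\hat h$ be the Gibbs minimizer at $\zeta^h$. Comparison with $h_0$ gives $0\le g(\hat h)\le\bar g+2\bar\beta|Z^h|$, so $\hat h$ is a control. The drift is bounded and the law of $\tau$ is unaffected by the tilt, so $\E\chi^{\hat h}_\tau=1$. By \eqref{ito}, $Y^h+\int g(\hat h)dt$ is a nonnegative local supermartingale under $\PP^{\hat h}$. Hence $0\le Y^{\hat h}\le Y^h$, and $\hat h$ is admissible.

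Clearly $\Delta_0\le\bar g/r$. By Theorem \ref{main} and Lemma \ref{scalar}, $x_n=L\Delta_n$ satisfies $x_{n+1}\le x_n-1+e^{-x_n}\le x_n^2/2$. So $x_n$ falls by at least $1/2$ at each step while $x_n\ge1$, and $x_{n_0}\le1$. The quadratic bound completes the proof.
\end{proof}

\section{Conclusion}
For control of drift and jump intensity with an $\eta$-convex Hamiltonian, the worst case of policy improvement is the scalar recursion \eqref{Psi}. For a risk-averse controller with constant coefficients, ordinary convexity of the Hamiltonian decides whether the number of steps is sublinear in the initial loss. Risk-averse asset management always lies on the fast side of this threshold, even when prices and factors jump together.

We have counted exact policy evaluations, and not the cost of carrying them out. Control of the volatility of a general state process is not covered. For an individual convex Hamiltonian we have found the best one-step factor, but our matching bounds over many steps concern the class of all $\eta$-convex problems. We have not proved a converse for individual Hamiltonians when $\theta\le0$.

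\appendix
\section{Proof of Proposition \ref{exist}}\label{app}

\noindent\emph{Step 1: a lower bound for all values.} Fix $r\in(\max\{0,-\theta\},1)$ and put $C_r=\bar a+\bar s^2/(2(1-r))$. Let $k$ be any control. By concavity, the jump term in the relative drift of $V^r$ is nonpositive. That drift is therefore at most
\[
r\Big(a_0+k'\hat a-\frac{1-r}2|\Sigma'k|^2\Big)\le rC_r .
\]
So $e^{-rC_rt}V_t^r$ is a supermartingale. Since $-\theta<r$, Jensen's inequality gives $Y^k\ge-C_rT$. The zero portfolio has $|Y^0|\le\bar aT$. Letting $r\downarrow\max\{0,-\theta\}$ gives the bound on $\Delta(h_0)$.

\smallskip\noindent\emph{Step 2: the minimizer.} Let $h$ be admissible, with slope $\zeta=(Z,K)$. Then
\[
f^k(\zeta)-f^0(\zeta)=\frac{1+\theta}2|\Sigma'k|^2-k'\Big(\hat a+\theta\Sigma Z+\int(e^{\theta K}-1)\gamma\,d\nu\Big)+\int e^{\theta K}\varphi(k'\gamma)\,d\nu .
\]
Extend $\varphi$ by its limit at $-1$, and by $+\infty$ below $-1$. The right side is strongly convex in $k$, lower semicontinuous by Fatou's lemma, and zero at $k=0$. It has a unique minimizer $\hat h$ on $\mathcal C$, which is predictable by measurable selection.

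The derivative of $\varphi$ tends to $-\infty$ at $-1$. If $\hat h'\gamma=-1$ on a set of positive measure, then either the value at $\hat h$ is infinite, or the derivative at $\hat h$ in the direction of the origin is $-\infty$. Both are impossible, so $\hat h\in\J$.

Since the minimum is nonpositive and $K$ is bounded, there is a constant $C$ with
\[
|\hat h|^2+\int\varphi(\hat h'\gamma)\,d\nu\le C\big(1+|Z|^2+\|K\|^2\big).
\]
The right side is integrable in time. In view of \eqref{hell}, $\hat h$ is a control.

\smallskip\noindent\emph{Step 3: admissibility.} Consider $\Gamma^{\hat h}e^{\theta Y^h}$ and use \eqref{mult}. If $\theta>0$, it is a positive local supermartingale, hence a supermartingale. If $\theta<0$, it is a local submartingale. By Step 1, its values at stopping times are bounded in $L^{r/|\theta|}$, so it is a submartingale. In both cases $Y^{\hat h}\le Y^h$. With Step 1, this shows that $\hat h$ is admissible.

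\smallskip\noindent\emph{Step 4: other controls.} Let $k$ be a control with $J(k)>-\infty$. Put $\sigma=\inf\{t:Y^k_t\ge Y^0_t\}\le T$. Let $\tilde k$ follow $k$ up to $\sigma$ and be zero afterwards. By right-continuity, $Y^k_\sigma\ge Y^0_\sigma$. Hence $Y^{\tilde k}\le Y^k\le Y^0$ before $\sigma$, and $Y^{\tilde k}=Y^0$ from $\sigma$ on. By Step 1, $\tilde k$ is admissible. Finally $J(k)\le J(\tilde k)\le J(h)+\Delta(h)$. \qed

\end{document}
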